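\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\EE}[1]{{\mathbb E}\left[#1\right]}
\newcommand{\PP}[1]{{\mathbb P}\left[#1\right]}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dk}{d_{\rm K}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cE}{{\mathcal E}}

\newtheorem{Nt}{Notation}
\newtheorem{Pp}{Proposition}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Cr}{Corollary}

\begin{document}

\title{Nearly log-normal continuous cascades:\\ the optimal exponent for aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Kolmogorov--Obukhov hypothesis asks for a stationary random measure whose mass on an interval of length $\tau$ is log-normal, with a log-variance that grows like $4\lambda^2\ln(1/\tau)$. It has long been known that this cannot hold exactly. Bacry, Kozhemyak and Muzy showed that the log-normal continuous cascade satisfies it to leading order as $\lambda^2\to0$. We determine, on the line and for each fixed $0<\lambda^2<1/2$, the exponent of the best accuracy that can be reached as $\tau\to0$. For every $\kappa<1/(2\lambda^2)$ we construct a stationary multifractal measure, independent beyond its integral scale, whose mass on an interval of length $\tau$ is within $O(\tau^\kappa)$ of their log-normal law in total variation. For $\kappa>1/(2\lambda^2)$ no stationary random measure reaches this accuracy, even in Kolmogorov distance. The same threshold holds for a Brownian motion subordinated by an independent stationary measure. By contrast, the total variation distance between the cascade itself and the log-normal laws is at least a negative power of $\ln(1/\tau)$, and no stationary measure can match at a power rate the joint law that their approximation gives to two adjacent intervals. The construction rests on a perturbation of the cascade, acting at all small scales, to which the law of the mass of each interval responds exactly linearly.
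\end{abstract}

\section{Introduction}

Intermittent signals, such as the energy dissipation of a turbulent flow or the volatility of an asset price, are commonly described by a stationary random measure $\cM$ and by the way the law of $\cM[0,\tau]$ changes with the scale $\tau$. The classical description is that of Kolmogorov \cite{Kol62} and Obukhov \cite{Obu62}: at each small scale this law is log-normal, and the variance of $\ln\cM[0,\tau]$ is an affine function of $\ln\tau$. We write the slope as $-4\lambda^2$ and call $\lambda^2$ the intermittency coefficient. The moments then scale as
\begin{equation}\label{zeta}
\EE{\cM[0,\tau]^q}\propto\tau^{\zeta(q)},\qquad \zeta(q)=q-2\lambda^2q(q-1).
\end{equation}
The corresponding law for signed increments is a Gaussian with log-normal variance \cite{CGH90}.

This hypothesis is known to be inconsistent, following Novikov \cite{Nov71}, Mandelbrot \cite{Man72} and Kraichnan \cite{Kra74} (see \cite{Fri95} for a review). For instance, the additivity of $\cM$ forces $\zeta(q)\ge1$ for $q\ge1$, and this fails beyond
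\begin{equation}
q_*=\frac1{2\lambda^2}.
\end{equation}
Mandelbrot's remedy was to keep the log-normal multipliers and to give up the log-normal masses. It led to Kahane's multiplicative chaos \cite{Kah85} and to the log-normal Multifractal Random Measure (MRM) and Multifractal Random Walk (MRW) \cite{BM03}.

Bacry, Kozhemyak and Muzy \cite{BKM} recovered the log-normal masses as an approximation. They proved that, as $\lambda^2\to0$, the moments of the MRM increments agree to the first non-trivial order with those of an explicit log-normal process. They used this ``aggregation property'' for estimation and for risk forecasting. The approximation has since been extended, at the same order, to rough and to multivariate models \cite{WMB22,ZBM26a,ZBM26b}. The law of the MRM mass has also been expanded to all orders in $\lambda^2$ \cite{Ost08} and computed exactly \cite{RZ20}. Each of these works studies a given model. We are not aware of any result on the accuracy that the \emph{best} stationary measure can achieve. The classical moment argument does not answer this question, since high moments can be changed at will on an event of arbitrarily small probability.

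In this paper we answer it at the level of exponents, for each fixed $0<\lambda^2<1/2$, in the high frequency regime $\tau\to0$. We prove that an error
\[
O(\tau^\kappa)
\]
on the law of $\cM[0,\tau]$ can be achieved when $\kappa<q_*$ and cannot when $\kappa>q_*$. For the value $\lambda^2=0.02$ found for stock returns in \cite{BKM}, the threshold is $25$. The MRM is very far from this optimum, since its error is at least a negative power of $\ln(1/\tau)$. The improvement concerns one interval at a time, and we show that this restriction is necessary: the joint law of two adjacent increments in \cite{BKM} cannot be matched at any power rate in total variation.

The value of the threshold can be understood as follows. The moment of order $q$ of the log-normal law is carried by an event of probability about $\tau^{2\lambda^2q^2}$, which is $\tau^{q_*}$ for $q=q_*$. Our lower bound is a truncated form of the classical moment argument, localized on this event. The main work is to show that nothing more probable stands in the way. This requires a single stationary measure whose marginals are nearly prescribed at a continuum of scales, although the intervals overlap and their masses add up.

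We obtain it by modifying the MRM. In each cell of a random tree of intervals, we correlate the way the mass is spread near the left end with the way it is spread near the right end. An interval feels such a correlation only if it has one endpoint at each end of the cell. Because it has only two endpoints, all the interactions between different correlations cancel. The problem thus becomes a linear equation, which we solve by an inverse Laplace transform restricted to a disc of radius close to $q_*$. The couplings have the bilinear form used by Sarmanov \cite{Sar66}, they are multiplied together as in a Riesz product, and the inversion is a variant of the saddle-point method \cite{Dan54}.

Section \ref{sec:def} recalls the facts about the MRM that we need. Section \ref{sec:agg} states the results and proves the lower bounds. The construction is carried out in Section \ref{sec:con}, and Section \ref{sec:ccl} lists some remaining questions. Two technical lemmas are proved in the Appendices.

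\section{Definitions and properties of the log-normal cascade}
\label{sec:def}

\begin{Nt}
Throughout, $0<\lambda^2<1/2$ and $\gamma=2\lambda$, so that $q_*=2/\gamma^2>1$. The letter $N$ denotes a standard normal variable, independent of the other variables in the same expression. We set
\[
\Lambda_v\overset{\mathcal L}{=}e^{\sqrt vN-v/2},\qquad g_v(q)=e^{vq(q-1)/2},\qquad u_\ell=\gamma^2\ln(1/\ell).
\]
Thus $\EE{\Lambda_v^q}=g_v(q)$. The density of $\ln\Lambda_v$ is denoted by $\varphi_v$. We write $\dtv$ and $\dk\le\dtv$ for the total variation and Kolmogorov distances between the laws of two variables. Random measures are non-negative and locally finite. A stationary one almost surely gives no mass to a fixed point.
\end{Nt}

\subsection{The cone construction}

We use the MRM of \cite{BM03} with integral scale $1$. Let $\mu(dt,dl)=l^{-2}dt\,dl$ on the half-plane $l>0$. Let $\cP$ be the independently scattered Gaussian noise for which $\cP({\mathcal A})$ has the law of $\ln\Lambda_{\gamma^2\mu({\mathcal A})}$. The \emph{shadow} of a point $(t,l)$ is the interval of center $t$ and length $\min(l,1)$. Let ${\mathcal A}_l(s)$ be the set of points of height at least $l$ whose shadow contains $s$. The MRM is the weak limit
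\[
M(ds)=\lim_{l\to0}e^{\cP({\mathcal A}_l(s))}ds .
\]

\begin{Pp}[Known properties of the MRM]\label{pp:known}
~
\begin{itemize}
\item[(i)] Almost surely, $M$ has no atom and has full support. The variable $Z=M[0,1]$ has mean $1$, and for real $q$ the moment $K(q)=\EE{Z^q}$ is finite if and only if $q<q_*$ (\cite{BM03} and \cite[Lemma 1.4, Theorems 1.1, 1.2, 1.5]{BJ14}).
\item[(ii)] The measure $M$ is a measurable function of the underlying log-correlated Gaussian field, which does not depend on the regularization. Adding to the field a smooth function $h$ of its Cameron--Martin space multiplies $M$ by $e^h$ \cite{Sha16}.
\end{itemize}
\end{Pp}

\subsection{Decomposition relative to an interval}
\label{ssec:dec}

The following decomposition underlies the exact scale invariance of $M$ \cite{BM03,BJ14}. Let $J$ be an interval with $|J|\le1$. A point whose shadow meets $J$ is called \emph{covering} if the shadow contains $J$, \emph{inner} if the shadow is contained in $J$, and \emph{crossing} otherwise. The covering points have $\mu$-measure $\ln(1/|J|)$. Their total noise $G_J$ therefore has density $\varphi_{u_{|J|}}$ when $|J|<1$.

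Intersect the shadows of the inner and crossing points with $J$, and map $J$ affinely onto $[0,1]$. The image of $\mu$ is
\begin{equation}\label{trace}
\frac{dx\,dx'}{(x'-x)^2}\ \text{ on the intervals }[x,x'],\qquad
\frac{dx'}{x'}\ \text{ on }[0,x'],\qquad
\frac{dx}{1-x}\ \text{ on }[x,1].
\end{equation}
Let $\cP_J$ be the image of the noise, and let $\cC_J$ be its crossing part. By \eqref{trace}, the law of $\cP_J$ does not depend on $J$. Moreover $\cP_J$ is independent of $G_J$. If $J'\subset J$, then $\cP_{J'}$ and $G_{J'}-G_J$ are functions of $\cP_J$ that depend only on the relative position of $J'$ in $J$.

Let $\hat M_J$ be the measure $M/(|J|e^{G_J})$, transported from $J$ to $[0,1]$. It is a fixed function of $\cP_J$ and has the law of the restriction of $M$ to $[0,1]$. With $Z_J=\hat M_J[0,1]$, we have
\begin{equation}\label{ssi}
M(J)=|J|\,e^{G_J}Z_J .
\end{equation}

\begin{Nt}
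We denote by $\cG_J$ the $\sigma$-field generated by $M(J)$ and by the noise on the set of all points that are not inner for $J$.
\end{Nt}

Thus $\cG_J$ determines $M$ outside $J$ and the total mass of $J$. In particular, for any interval $I$,
\begin{equation}\label{endpoint}
M(I)\text{ is $\cG_J$-measurable unless an endpoint of $I$ is interior to $J$.}
\end{equation}
The inner noise is independent of the rest of the noise. Hence the conditional law of $\hat M_J$ given $\cG_J$ is a fixed function of $(\cC_J,Z_J)$.

\subsection{The log-normal approximation}

For an integral scale $T$, the approximation of \cite[Theorem 5]{BKM} replaces the mass of an interval of length $\tau\le T$ by
\begin{equation}\label{bkm}
\tau\Lambda_{v_T(\tau)},\qquad v_T(\tau)=4\lambda^2\ln\frac{Te^{3/2}}{\tau}.
\end{equation}
This is exactly the Kolmogorov--Obukhov law. For $2\tau\le T$, it replaces the masses of two adjacent intervals by a pair $(L_1,L_2)$ with marginals \eqref{bkm} and jointly Gaussian logarithms, such that
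\begin{equation}\label{pair}
{\mathbb V}{\rm ar}\left[\ln(L_1/L_2)\right]=4\gamma^2\ln2 .
\end{equation}
The \emph{walk} associated with a random measure $\cM$ is $X(t)=B(\cM[0,t])$, where $B$ is a standard Brownian motion independent of $\cM$. The approximation of $X(\tau)$ in \cite[Theorem 6]{BKM} is $N(\tau\Lambda_{v_T(\tau)})^{1/2}$.

\section{Aggregation properties: the optimal exponent}
\label{sec:agg}

\subsection{Main results}

\begin{Th}[Nearly log-normal measures]\label{th:up}
Let $0<\lambda^2<1/2$, $T>0$ and $0<\kappa<q_*$. There exist a stationary random measure $M^\sharp$ on $\RR$ and a constant $C=C(\lambda,\kappa)$ such that
\begin{equation}\label{up}
\dtv\big(M^\sharp[0,\tau],\ \tau\Lambda_{v_T(\tau)}\big)\le C\Big(\frac\tau T\Big)^{\kappa},\qquad 0<\tau\le T .
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $M^\sharp$ has no atom, has full support, and satisfies $\EE{M^\sharp[0,\tau]}=\tau$;
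\item[(ii)] its restrictions to two sets at distance greater than $T$ are independent;
\item[(iii)] for each real $q<q_*$, the ratio $\EE{M^\sharp[0,\tau]^q}/\tau^{\zeta(q)}$ stays between two positive constants as $\tau\to0$.
\end{itemize}
\end{Th}

In the converse statement, the parameters of the log-normal law may be adjusted at each scale. Only the leading order of the variance is imposed.

\begin{Th}[Lower bound]\label{th:low}
Let $0<\lambda^2<1/2$. Let $\cM$ be any stationary random measure on $\RR$ and let $X$ be its walk. Let $L_\tau=m(\tau)\Lambda_{v(\tau)}$, where $m(\tau)>0$ is arbitrary and $v(\tau)\sim4\lambda^2\ln(1/\tau)$ as $\tau\to0$. Then, for every $\kappa>q_*$,
\[
\limsup_{\tau\to0}\tau^{-\kappa}\dk\big(\cM[0,\tau],L_\tau\big)=\infty
\qquad\text{and}\qquad
\limsup_{\tau\to0}\tau^{-\kappa}\dk\big(X(\tau),N\sqrt{L_\tau}\big)=\infty .
\]
\end{Th}

Subordination does not increase $\dtv$, so \eqref{up} carries over to the walk of $M^\sharp$. We thus obtain:

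\begin{Cr}[The optimal exponent]
Let $0<\lambda^2<1/2$. Consider the exponents $\kappa$ for which some stationary random measure on $\RR$ satisfies the approximation \eqref{bkm} with error $O(\tau^\kappa)$. Their supremum is $1/(2\lambda^2)$. This holds for $\dtv$ and for $\dk$, and it holds for the walk as well as for the measure.
\end{Cr}

Theorem \ref{th:up} is proved in Section \ref{sec:con}.

\subsection{The obstruction coming from additivity}

\begin{IEEEproof}[Proof of Theorem \ref{th:low}]
Let $\eta=1$ for the first assertion and $\eta=N^2$ for the second. Put $Y_\tau=\eta\,\cM[0,\tau]$. In the second case $Y_\tau$ has the law of $X(\tau)^2$, and squaring at most doubles $\dk$. It is therefore enough to derive a contradiction from
\begin{equation}\label{absurd}
\dk(Y_\tau,\eta L_\tau)=O(\tau^\kappa).
\end{equation}
We only use the fact that $Y_\tau$ is the sum of two non-negative variables, each with the law of $Y_{\tau/2}$.

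Choose $q>q_*$ with $q^2/q_*<\kappa$, and then $h$ with $(2\ln2)/q<h<\gamma^2\ln2$. Write $m,v$ for the parameters at scale $\tau$, and $m',v'$ for those at scale $\tau/2$. Since $v(2^{-n})\sim n\gamma^2\ln2$, there is a sequence $\tau\to0$ along which $v'\ge v+h$. All limits are taken along this sequence.

\emph{Step 1: the means.} By subadditivity,
\[
\EE{\min(Y_\tau,m/\tau)}\le2\,\EE{\min(Y_{\tau/2},m/\tau)} .
\]
By \eqref{absurd}, replacing $Y$ by $\eta L$ changes each side by $O(m\tau^{\kappa-1})=o(m)$. The right side is then at most $2m'$. The left side becomes
\[
m\,\EE{\min(\eta\Lambda_v,1/\tau)}=m\,\EE{\min\big(\eta,(\tau e^v\Lambda_v)^{-1}\big)}=m(1-o(1)),
\]
because $\gamma^2<2$ implies that $\tau e^v\Lambda_v\to0$ in probability. Hence $m'\ge(1-o(1))m/2$.

\emph{Step 2: the tails.} Let $\bar\Phi$ be the standard normal tail function, and put
\[
x=me^{v(q-1/2)},\qquad P=\bar\Phi(q\sqrt v)=\tau^{q^2/q_*+o(1)} .
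\]
Note that $\tau^\kappa=o(P)$. The function $\ln\bar\Phi$ is concave, and its derivative at $z$ is equivalent to $-z$ as $z\to\infty$. So there are numbers $q_v\to q$ such that
\begin{equation}\label{tail1}
\PP{L_\tau>sx}=\bar\Phi\Big(q\sqrt v+\frac{\ln s}{\sqrt v}\Big)\le Ps^{-q_v}\qquad\text{for all }s>0 .
\end{equation}
Now fix $s>0$. By Step 1, $\ln(sx/m')\le y$, where $y=v(q-\frac12)+\ln(2s)+o(1)$. The function $z\mapsto(y+z/2)/\sqrt z$ decreases on $(0,2y)$. This interval eventually contains $v'$, since $v'\sim v$ and $q>1$. Therefore
\[
\PP{L_{\tau/2}>sx}\ge\bar\Phi\Big(\frac{y+(v+h)/2}{\sqrt{v+h}}\Big)
=\bar\Phi\Big(q\sqrt{v+h}+\frac{\ln(2s)-h(q-\frac12)+o(1)}{\sqrt{v+h}}\Big).
\]
Using $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, we get
\begin{equation}\label{tail2}
\liminf\frac{2\,\PP{L_{\tau/2}>sx}}{P}\ge\chi s^{-q},\qquad \chi=e^{(q-1)(hq/2-\ln2)}>1 .
\end{equation}

\emph{Step 3: a bounded test function.} For $H>0$ let $\Psi_H(z)=\min((z-1)_+,H)$. For $z,z'\ge0$ we have $\Psi_H(z)+\Psi_H(z')\le\Psi_{2H}(z+z')$. It follows that
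\[
2\int_1^{1+H}\PP{Y_{\tau/2}>sx}ds\le\int_1^{1+2H}\PP{Y_\tau>sx}ds .
\]
Replacing $Y$ by $\eta L$ costs $O(H\tau^\kappa)=o(P)$. Divide by $P$ and condition on $\eta$. Use \eqref{tail2} and Fatou's lemma on the left, and \eqref{tail1} on the right. This gives
\[
\chi\,\EE{\eta^q}\int_1^{1+H}s^{-q}ds\le\EE{\eta^q}\int_1^\infty s^{-q}ds ,
\]
which is false for large $H$.
\end{IEEEproof}

\subsection{Exact scale invariance and joint laws}

We now show that two natural additional requirements each rule out any power rate. Both proofs use an elementary test of normality. If $Y$ has characteristic function $\phi$, put
\[
{\mathcal D}_Y(\xi)=\phi(3\xi)\phi(\xi)^3-\phi(2\xi)^3 .
\]

\begin{Lm}\label{lm:three}
Let $G$ be a Gaussian variable of variance at most $v$, independent of $Y$. For every Gaussian variable $G'$ and every real $\xi$,
\[
\dtv(G+Y,G')\ge\frac1{14}e^{-6v\xi^2}|{\mathcal D}_Y(\xi)| .
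\]
\end{Lm}
\begin{IEEEproof}
We have ${\mathcal D}_{G'}=0$ and $|{\mathcal D}_{G+Y}(\xi)|\ge e^{-6v\xi^2}|{\mathcal D}_Y(\xi)|$. When $G+Y$ is replaced by $G'$, each of the seven factors in ${\mathcal D}$ changes by at most $2\dtv(G+Y,G')$.
\end{IEEEproof}

Suppose that $Y$ has moments of all orders, and let $c_k$ be its first non-zero cumulant of order $k\ge3$. Expanding $\ln\phi$ gives
\begin{equation}\label{cumul}
{\mathcal D}_Y(\xi)=(3^k+3-3\cdot2^k)\,c_k\frac{(i\xi)^k}{k!}+O(\xi^{k+1}),
\end{equation}
and the integer in front is positive.

\begin{Pp}[Exactly scale invariant measures]\label{pp:ssi}
Let $\cM$ be a stationary random measure such that $\cM[0,\tau]\overset{\mathcal L}{=}\tau\Lambda_{u_{\tau/T}}Z'$ for $\tau\le T$. Here $Z'>0$ is independent of the log-normal factor, and $\EE{Z'^q}<\infty$ for $q$ in a neighborhood of $0$. Then there are $k\ge3$ and $c>0$ such that, for all small $\tau$ and every log-normal variable $L$,
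\[
\dtv(\cM[0,\tau],L)\ge c\,\big(\ln(T/\tau)\big)^{-k/2}.
\]
By \eqref{ssi}, this applies to the MRM.
\end{Pp}
\begin{IEEEproof}
By Theorem \ref{th:low}, $Y=\ln Z'$ is neither Gaussian nor constant. Its Laplace transform is finite near $0$, so it has a non-zero cumulant of order $k\ge3$. Apply Lemma \ref{lm:three} and \eqref{cumul} with $v=u_{\tau/T}$ and $\xi=v^{-1/2}$.
\end{IEEEproof}

The next bound is uniform in $\lambda$, so it also applies in the small intermittency limit of \cite{BKM}.

\begin{Th}[Two adjacent intervals]\label{th:pair}
Let $\cM$ be any stationary random measure. Let $d_2(\tau)$ be the total variation distance between $(\cM[0,\tau],\cM[\tau,2\tau])$ and the pair $(L_1,L_2)$ of \eqref{pair}. There is a universal constant $c>0$ such that, for $0<\lambda^2<1/2$ and $\tau\le T/4$,
\[
d_2(\tau)+d_2(2\tau)\ge c\,\lambda^3\big(\ln(T/\tau)\big)^{-3/2}.
\]
\end{Th}
\begin{IEEEproof}
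By the triangle inequality, the left side is at least $\dtv(L_1+L_2,\,2\tau\Lambda_{v_T(2\tau)})$. Write $\ln(L_1+L_2)=G+Y$, with
\[
G=\ln2+\tfrac12\ln(L_1L_2),\qquad
Y=\ln\cosh\big(\tfrac12\ln(L_1/L_2)\big)\overset{\mathcal L}{=}\ln\cosh\big(\gamma\sqrt{\ln2}\,|N|\big).
\]
The variable $G$ is Gaussian, has variance at most $v=v_T(\tau)$, and is independent of $Y$.

An increasing convex transformation does not decrease the standardized third central moment \cite{vZ64}. So the skewness of $Y$ is at least that of $|N|$, which is positive. The variance of $Y/\gamma^2$ extends to a positive continuous function of $\gamma\in[0,\sqrt2]$. Hence the third cumulant of $Y/\gamma^2$ is bounded below by a universal constant $c'>0$. Since $Y/\gamma^2$ is non-negative and stochastically smaller than $N^2$, Taylor's formula gives
\[
|{\mathcal D}_Y(\xi)|\ge c'(\gamma^2\xi)^3-C'(\gamma^2\xi)^4,\qquad\xi>0,
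\]
with $C'$ universal. Take $\xi=\varepsilon/\sqrt v$ with $\varepsilon=c'/(2C')$. Then $\gamma^2\xi=\varepsilon\gamma(\ln(Te^{3/2}/\tau))^{-1/2}\le\varepsilon$, and Lemma \ref{lm:three} gives the result.
\end{IEEEproof}

\section{Construction of the nearly log-normal measure}
\label{sec:con}

\subsection{Outline}

Fix $r$ such that
\begin{equation}\label{r}
1<r<q_*,\qquad \gamma^2r^2/2=r^2/q_*>\kappa,
\end{equation}
and let ${\mathbb D}=\{q\in{\mathbb C}:|q|\le r\}$. By \eqref{ssi}, the Laplace transform of $\ln(M[0,\tau]/\tau)$ is $g_{u_\tau}(q)K(q)$. We want to replace the prefactor $K$ by a Gaussian one, $g_V$.

Section \ref{ssec:lin} introduces the perturbation, and Section \ref{ssec:inv} the inversion formula used to tune it. The perturbation can only make small relative corrections. We therefore first bring the prefactor close to $g_V$ by a large-scale modulation, in Section \ref{ssec:mod}. The remaining difference is cancelled in Section \ref{ssec:end}.

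\subsection{A perturbation with exactly linear response}
\label{ssec:lin}

The perturbation depends on an integer $b\ge4$ and on positive numbers $\delta,\varepsilon,m_*$, which will be chosen in Lemma \ref{lm:zero}. Cut an interval $J$ into $b$ equal \emph{children} $J_0,\dots,J_{b-1}$. We call $J^-=J_0$ and $J^+=J_{b-1}$ the two \emph{ends} of $J$. The barycenter of the mass in $J$ and its discretized version are
\[
\beta_J=\frac1{Z_J}\int_0^1s\,\hat M_J(ds),\qquad
\bar\beta_J=\sum_{i=0}^{b-1}\frac ib\,\frac{M(J_i)}{M(J)} .
\]
They lie in $[0,1]$ and differ by at most $1/b$. Put
\[
f_J=\bar\beta_J-\EE{\bar\beta_J\,\big|\,\cG_J},\qquad
\sigma_J^2={\mathbb V}{\rm ar}\left[\beta_J\,|\,\cG_J\right],
\]
and define
\begin{gather}
E_J=\Big\{\sigma^2_{J^-}\ge2\delta,\ \ \sigma^2_{J^+}\ge2\delta,\ \
\hat M_J\big[\tfrac1b,1-\tfrac1b\big]\ge m_*e^{-\varepsilon},\ \ Z_J\le m_*e^{\varepsilon}\Big\},\\
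\Xi_J={\bf 1}_{E_J}\,f_{J^-}f_{J^+} .
\end{gather}
Then $|\Xi_J|\le1$, and $\Xi_J$ is a fixed function of $\cP_J$.

Let $Q$ be an interval of length at most $1$, called the \emph{root}. Its \emph{cells} are $Q$ itself (generation $0$), its children, their children, and so on. For each cell $J$, let $\theta_J:\RR\to[-\frac12,\frac12]$ be a Borel function, and put
\[
U_J=\theta_J(G_J)\,\Xi_J .
\]
We are going to weight the law of $M$ by $\prod_J(1+U_J)$. The next lemma controls the expansion of this product.

\begin{Lm}[Cancellation]\label{lm:free}
Let $\Sigma$ be a non-empty finite set of cells. Call $D$ \emph{free} if it is an end of an element of $\Sigma$ and no element of $\Sigma$ is a subset of $D$. There are at least $|\Sigma|+1$ free cells, and their interiors are disjoint. For each free cell $D$,
\begin{equation}\label{cancel}
{\mathbb E}\Big[\prod_{J\in\Sigma}U_J\,\Big|\,\cG_D\Big]=0 .
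\end{equation}
\end{Lm}
\begin{IEEEproof}
Let $D$ and $J'$ be cells such that $J'$ is not strictly contained in $D$. Then either $J'\supseteq D$ or their interiors are disjoint. In both cases the covering and crossing points of $J'$ are not inner for $D$, up to a $\mu$-null set. Together with \eqref{endpoint}, this shows that $(G_{J'},\cC_{J'},M(J'))$ is $\cG_D$-measurable.

The variable $U_J$ is a function of these triples, for $J'$ equal to $J$, to a child of $J$, or to a child of $J^\pm$. The children of $J^\pm$ enter only through the factor $f_{J^\pm}$. Suppose that $J\not\subseteq D$. If $D$ is not an end of $J$, it follows that $U_J$ is $\cG_D$-measurable. If $D$ is an end of $J$, then $U_J$ is $f_D$ times a $\cG_D$-measurable variable. For a free cell $D$, the product in \eqref{cancel} is therefore $f_D$ times a bounded $\cG_D$-measurable variable. Since $\EE{f_D|\cG_D}=0$, this proves \eqref{cancel}.

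The elements of $\Sigma$ have $2|\Sigma|$ distinct ends. If $D\subsetneq D'$ are two of them, then the parent of $D$ belongs to $\Sigma$ and is a subset of $D'$. Hence two free cells are never nested. To each non-free end $D$, assign an element of $\Sigma$ that is maximal among those contained in $D$. By the same observation, this assignment is injective. It never selects a maximal element of $\Sigma$. So there are at most $|\Sigma|-1$ non-free ends.
\end{IEEEproof}

We say that an interval $I$ \emph{spans} a cell $J$ if one of its endpoints is interior to $J^-$ and the other is interior to $J^+$. In that case $J$ is the smallest cell containing $I$, so $I$ spans at most one cell. We set $U(I)=U_J$ if $I$ spans $J$, and $U(I)=0$ if $I$ spans no cell.

\begin{Pp}[Linear response]\label{pp:lin}
There is a conditional law, given $(G_Q,\cC_Q)$, for a random measure $M'$ with no atom and with support $Q$, such that for every interval $I\subseteq Q$ and every bounded Borel function $F$,
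\begin{equation}\label{lin}
\EE{F(M'(I))\,\big|\,G_Q,\cC_Q}=\EE{F(M(I))\,(1+U(I))\,\big|\,G_Q,\cC_Q}.
\end{equation}
\end{Pp}
\begin{IEEEproof}
Let ${\mathbb P}_n$ have density $\prod(1+U_J)$ with respect to ${\mathbb P}$, the product being over the cells of generation less than $n$. Expand this density as $\sum_\Sigma\prod_{J\in\Sigma}U_J$. The pair $(G_Q,\cC_Q)$ is $\cG_D$-measurable for every cell $D$. So, by Lemma \ref{lm:free}, ${\mathbb P}_n$ is a probability under which this pair keeps its law.

Suppose that $\Sigma$ contains a cell of generation at least $n$. An end $D$ of a smallest element of $\Sigma$ is free, and by \eqref{endpoint} the masses of all cells of generation $n$ are $\cG_D$-measurable. The joint law of these masses and of $(G_Q,\cC_Q)$ is therefore the same under all ${\mathbb P}_{n'}$ with $n'\ge n$. Kolmogorov's extension theorem provides an additive family of masses $M'(J)$, indexed by the cells, with these joint laws.

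Let $I$ be an interval that is a union of cells of generation $n$. Multiply the expansion by $F(M(I))$ and by a bounded function of $(G_Q,\cC_Q)$. By \eqref{endpoint} and \eqref{cancel}, the term indexed by $\Sigma\ne\emptyset$ has zero mean unless each free cell has an endpoint of $I$ in its interior. There are at least $|\Sigma|+1$ free cells and only two endpoints. So the only such term is $\Sigma=\{J\}$, where $I$ spans $J$. A cell spanned by $I$ has generation less than $n$, so \eqref{lin} holds for $I$.

A cell spans no cell. Hence $M'(J)$ has the law of $M(J)$, and in particular it is positive. For $1<p<q_*$, the sum of $\EE{M'(J)^p}$ over generation $n$ is $O(b^{n(1-\zeta(p))})$, which tends to $0$. So the largest mass in generation $n$ decreases to $0$ almost surely. The masses therefore define a measure with no atom and with support $Q$.

Finally, approximate a general interval $I$ by unions of cells $I_n$, without moving an endpoint of $I$ that is already an endpoint of a cell. Then $U(I_n)=U(I)$ for large $n$. This gives \eqref{lin} for bounded continuous $F$, and hence for bounded Borel $F$.
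\end{IEEEproof}

The total effect of the perturbation will be described by the two \emph{response functions}
\begin{equation}\label{R}
R_j(q)=\int_0^{1/b}ds\int_{1-1/b}^1ds'\ (s'-s)^{-1-j-\zeta(q)}\ \EE{\Xi_J\,\hat M_J[s,s']^q},\qquad j=0,1 .
\end{equation}
They do not depend on $J$. They are entire, because $\ln\hat M_J[s,s']$ is bounded on $E_J$. The following lemma is proved in Appendix \ref{app:zero}.

\begin{Lm}[Zeros of the response]\label{lm:zero}
One can choose $b,\delta,\varepsilon,m_*$, depending only on $\lambda$ and $r$, so that for $j=0,1$ the function $R_j(q)/(q(q-1))$ is entire and has no zero in ${\mathbb D}$.
\end{Lm}

These four parameters are fixed from now on.

\subsection{Truncated Laplace inversion}
\label{ssec:inv}

For $v>0$ and $y\in\RR$, put $a=a_v(y)=\frac12+\frac yv$. Then
\begin{equation}\label{saddle}
\varphi_v(y)=\frac{e^{-va^2/2}}{\sqrt{2\pi v}},\qquad e^{-qy}g_v(q)=e^{v(q^2/2-aq)} .
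\end{equation}
Let $\Gamma(a)$ be the vertical chord of ${\mathbb D}$ with abscissa $a$, oriented upwards. When $\pm a\ge r$, it is reduced to the point $\pm r$. For $F$ analytic in a neighborhood of ${\mathbb D}$, define
\begin{equation}
\cI_vF(y)=\frac1{2\pi i}\int_{\Gamma(a_v(y))}e^{-qy}g_v(q)F(q)\,dq .
\end{equation}
This function vanishes when $|a|\ge r$. It is real when $F$ is real on the real axis. Its other properties are collected in the next lemma, which is proved in Appendix \ref{app:inv}.

\begin{Lm}\label{lm:inv}
Let $F$ be analytic in a neighborhood of ${\mathbb D}$, and put $\cE(v)=ve^{-vr^2/2}$. The following hold as $v\to\infty$.
\begin{itemize}
\item[(i)] Uniformly for $|a|\le r$, we have $|\cI_vF(y)|\le\varphi_v(y)\big(|F(a)|+O(v^{-1/2})\big)$.
\item[(ii)] Suppose that $F(q)=\int e^{qw}\nu(dw)$, where $\nu$ is a signed measure with $\int e^{r'|w|}|\nu|(dw)<\infty$ for some $r'>r$. Then $\|\varphi_v*\nu-\cI_vF\|_{L^1}=O(\cE(v))$.
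\item[(iii)] Uniformly for $(w,z)$ in a bounded subset of $\RR^2$,
\[
\big\|\cI_{v-z}F(\cdot-w)-\cI_v\big(e^{qw}g_{-z}F\big)\big\|_{L^1}=O(\cE(v)).
\]
\end{itemize}
\end{Lm}

\subsection{The large-scale modulation}
\label{ssec:mod}

This step depends on a large parameter $V$.

\emph{The multiplier.} Let $k$ be a smooth positive function on $\RR$, equal to $1/K$ on $[-r,r]$ and to $1$ outside a compact set. Put $k_V(q)=\EE{k(q+N/\sqrt V)}$. Let $\ln A_0$ have density $k(a_V(y))\varphi_V(y)/k_V(0)$, and let $A=A_0/\EE{A_0}$. A Gaussian change of mean gives, for real $q$,
\[
\alpha(q):=\EE{A^q}=g_V(q)\,k_V(q)\,k_V(0)^{q-1}k_V(1)^{-q}.
\]
Since $k(0)=k(1)=1$,
\begin{equation}\label{alpha}
g_V/\alpha\longrightarrow K\quad\text{in }C^1[-r,r]\text{ as }V\to\infty .
\end{equation}

\emph{The environment.} Take a Poisson process of rate $1$ on $\RR$, independent of $\cP$. Give each of its points $x$ three independent marks: a copy $A_x$ of $A$, a length $\ell_x$ with density $\ell^{-2}/(b-1)$ on $(1/b,1]$, and a uniform variable. Let $\Pi$ be the set of points that have no other point within distance $1$. It has intensity $e^{-2}$, and all its gaps are longer than $1$. Call a gap \emph{short} if its length is at most $V^2$, and \emph{long} otherwise.

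On a short gap with left endpoint $x$, set $A(s)=A_x$ and declare $[x,x+\ell_x]$ to be a root. On a long gap, set $A(s)=1$. The modulated measure is
\[
M^\circ(ds)=A(s)M(ds).
\]
The restrictions of $\Pi$ to sets at distance greater than $2$ are independent. So the probability $p_V$ that the origin lies in a long gap is $O(e^{-c_0V^2})$ for some $c_0>0$. The long gaps have intensity at most $p_V$, so the intensity $n_V$ of the roots tends to $e^{-2}$.

A root has $b^n$ cells of generation $n$. Their common length has density $b^{-n}\ell^{-2}/(b-1)$ on $(b^{-n-1},b^{-n}]$. Consequently the cells $[x,x+\ell]$ of all the roots have the intensity
\begin{equation}\label{intensity}
c_V\,\ell^{-2}\,dx\,d\ell\quad\text{on }\RR\times(0,1],\qquad c_V=\frac{n_V}{b-1}.
\end{equation}

\emph{The marginals of $M^\circ$.} Let $I=[0,\tau]$ with $\tau<1$. We have
\[
\ln\frac{M^\circ(I)}\tau=G_I+\ln\int_0^1A(\tau s)\hat M_I(ds),
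\]
and the two terms are independent. The interval $I$ contains at most one point of $\Pi$, and it contains one with probability $e^{-2}\tau$. By Campbell's formula, given that it does, the relative position $S$ of this point is uniform on $[0,1]$. It is independent of the values $(A',A'')$ of $A(\cdot)$ on its two sides, and the law of $(A',A'')$ does not depend on $\tau$. The density of $\ln(M^\circ(I)/\tau)$ is therefore
\begin{equation}\label{base}
\varphi_{u_\tau}*(\nu_0+\tau\nu_1),
\end{equation}
where $\nu_0$ is the law of $\ln(A(0)Z)$ and
\[
\nu_1=e^{-2}\Big(\text{law of }\ln\big(A'M[0,S]+A''M[S,1]\big)\ -\ \text{law of }\ln(A'Z)\Big).
\]
Let $K_j(q)=\int e^{qw}\nu_j(dw)$. All the moments of $A$ are finite, so by Proposition \ref{pp:known} these integrals converge absolutely for ${\rm Re}\,q<q_*$. Since $A(0)$, $A'$ and $A''$ have mean $1$,
\[
K_0(0)=K_0(1)=1,\qquad K_1(0)=K_1(1)=0 .
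\]
By Lemma \ref{lm:zero}, the functions
\begin{equation}\label{F}
F_0=\frac{g_V-K_0}{c_VR_0},\qquad F_1=-\frac{K_1}{c_VR_1}
\end{equation}
are thus analytic in a neighborhood of ${\mathbb D}$. They are real on the real axis.

\begin{Lm}\label{lm:small}
If $V$ is large enough, then $|F_0|\le\alpha/4$ on $[-r,r]$.
\end{Lm}
\begin{IEEEproof}
We have $K_0=((1-p_V)\alpha+p_V)K$. Hence
\[
W_V:=\frac{g_V-K_0}{\alpha}=\Big(\frac{g_V}\alpha-K\Big)-p_V\Big(\frac1\alpha-1\Big)K .
\]
By \eqref{alpha}, the first term tends to $0$ in $C^1[-r,r]$, and $\|1/\alpha\|_{C^1[-r,r]}=O(Ve^{V/8})$. Since $p_V=O(e^{-c_0V^2})$, the second term tends to $0$ as well. As $W_V(0)=W_V(1)=0$, we have $|W_V(q)|\le2\|W_V'\|_\infty|q(q-1)|$. Finally, $R_0$ does not depend on $V$, and $c_V$ has a positive limit. So Lemma \ref{lm:zero} shows that $F_0/\alpha=W_V/(c_VR_0)$ tends to $0$ uniformly on $[-r,r]$.
\end{IEEEproof}

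We now fix $V\ge1$ so large that Lemma \ref{lm:small} applies and
\begin{equation}\label{T0}
2V^2+2\le T_0:=e^{V/\gamma^2-3/2}.
\end{equation}
With this definition, $u_\tau+V=v_{T_0}(\tau)$.

\subsection{Choice of the couplings and proof of Theorem \ref{th:up}}
\label{ssec:end}

For $\ell<1$, let $\psi_\ell$ be the density of $\ln\Lambda_{u_\ell}+\ln A$, the two terms being independent. Put
\begin{equation}
\rho_\ell=\cI_{u_\ell}(F_0+\ell F_1).
\end{equation}
Write $a=a_{u_\ell}(y)$. As $\ell\to0$, uniformly for $|a|\le r$,
\[
\psi_\ell(y)=\varphi_{u_\ell}(y)\,\EE{A^ae^{-(\ln A)^2/(2u_\ell)}}=\varphi_{u_\ell}(y)\big(\alpha(a)+o(1)\big).
\]
On the same range, Lemmas \ref{lm:inv}(i) and \ref{lm:small} give $|\rho_\ell(y)|\le\varphi_{u_\ell}(y)(\alpha(a)/4+o(1))$. Outside this range, $\rho_\ell(y)=0$. So there is $\ell_0\in(0,1)$ such that $|\rho_\ell|\le\psi_\ell/2$ for all $\ell\le\ell_0$. For a cell $J$ of the root $Q=[x,x+\ell_x]$, we choose
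\begin{equation}\label{theta}
\theta_J(y)=\frac{\rho_{|J|}(y+\ln A_x)}{\psi_{|J|}(y+\ln A_x)}\ \text{ if }|J|\le\ell_0,\qquad \theta_J=0\ \text{ otherwise.}
\end{equation}
On each root $Q$, we use the uniform mark to sample $M'$ from the conditional law of Proposition \ref{pp:lin}, given $(G_Q,\cC_Q)$. We then define
\[
M^\sharp=A_xM'\ \text{ on each root }[x,x+\ell_x],\qquad M^\sharp=M^\circ\ \text{ elsewhere.}
\]

\begin{IEEEproof}[Proof of Theorem \ref{th:up}]
It is enough to treat $T=T_0$. The general case follows by dilating time and mass by the same factor $T/T_0$.

\emph{Step 1: qualitative properties.} The construction is translation invariant, and $M^\sharp$ has no atom and has full support. Its restriction to a set depends only on the marked Poisson points within distance $V^2+1$ of that set, and on the noise at times within distance $3/2$. So (ii) follows from \eqref{T0}.

Condition on $\Pi$, on the marks $(A_x,\ell_x)$, and on the noise at the points that are inner for no root. This fixes $M$ outside the roots, and it fixes all the pairs $(G_Q,\cC_Q)$. The restrictions to different roots are then independent, both for $M^\circ$ and for $M^\sharp$. The conditional law of $M$ on a root $Q$ is its law given $(G_Q,\cC_Q)$. If an interval $I$ is not contained in a root, then each non-empty $I\cap Q$ shares an endpoint with $Q$, and so spans no cell. Proposition \ref{pp:lin} therefore gives, for every interval $I$,
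\begin{equation}\label{global}
\EE{F(M^\sharp(I))}=\EE{F(M^\circ(I))\,(1+U(I))},
\end{equation}
where $U(I)=0$ if $I$ spans no cell of any root.

For $q<q_*$ and $\tau<1$, \eqref{base} gives $\EE{M^\circ[0,\tau]^q}=\tau^{\zeta(q)}(K_0(q)+\tau K_1(q))$. Since $|U(I)|\le\frac12$, assertion (iii) follows. If $I$ spans $J$, then $M(I)$ is the sum of a $\cG_{J^-}$-measurable variable and a $\cG_{J^+}$-measurable one. Hence $\EE{M^\circ(I)U(I)}=0$, which completes (i).

\emph{Step 2: the exact density.} Let $I=[0,\tau]$ with $\tau\le\ell_0/2$, and write $u=u_\tau$. For a cell $J=[x,x+\ell]$, put
\[
s=-\frac x\ell,\qquad s'=\frac{\tau-x}\ell,\qquad\Delta=s'-s=\frac\tau\ell .
\]
The interval $I$ spans $J$ if and only if $0<s<1/b$ and $1-1/b<s'<1$. In that case $\Delta\ge1/2$, so $\ell\le\ell_0$. In these variables, the intensity \eqref{intensity} becomes $c_V\,ds\,ds'/\Delta$.

If $I$ spans $J$, then $A(\cdot)$ is constant on $J$, and
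\[
\ln\frac{M^\circ(I)}\tau=\big(G_J+\ln A(0)\big)+w,\qquad w=\ln\frac{\hat M_J[s,s']}\Delta .
\]
Given $\Pi$ and the lengths of the roots, the variable $G_J+\ln A(0)$ has density $\psi_\ell$. It is independent of $(\Xi_J,w)$, which is a function of $\cP_J$. By \eqref{base}, \eqref{theta} and \eqref{global}, the density of $\ln(M^\sharp(I)/\tau)$ is exactly
\begin{equation}\label{density}
\varphi_u*(\nu_0+\tau\nu_1)(y)+c_V\int_0^{1/b}ds\int_{1-1/b}^1\frac{ds'}\Delta\ \EE{\Xi_J\,\rho_{\tau/\Delta}(y-w)} .
\end{equation}

\emph{Step 3: cancellation.} Put $z=\gamma^2\ln(1/\Delta)$. Then
\[
\rho_{\tau/\Delta}=\cI_{u-z}\big(F_0+\tau\Delta^{-1}F_1\big),\qquad
e^{qw}g_{-z}(q)=\hat M_J[s,s']^q\,\Delta^{-\zeta(q)} .
\]
The pair $(w,z)$ is bounded on $E_J$, so Lemma \ref{lm:inv}(iii) applies to $F_0$ and to $F_1$. By \eqref{R} and \eqref{F}, the second term of \eqref{density} equals
\[
\cI_u\big(c_VR_0F_0+\tau c_VR_1F_1\big)=\cI_u\big(g_V-K_0-\tau K_1\big)
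\]
up to an error $O(\cE(u))$ in $L^1$. By Lemma \ref{lm:inv}(ii), this is in turn
\[
\varphi_{u+V}-\varphi_u*(\nu_0+\tau\nu_1)
\]
up to an error of the same order. Adding the first term of \eqref{density}, we obtain
\begin{equation}\label{final}
\dtv\big(M^\sharp[0,\tau],\tau\Lambda_{u+V}\big)=O(\cE(u))=O\big(\tau^{r^2/q_*}\ln(1/\tau)\big).
\end{equation}
By \eqref{r}, this is $O(\tau^\kappa)$ as $\tau\to0$. Enlarging the constant gives \eqref{up} for all $\tau\le T_0$.
\end{IEEEproof}

The approximation of \cite{BKM} was stated in terms of moments, to first order in $\lambda^2$. For $M^\sharp$ and one interval, it becomes asymptotically exact at fixed $\lambda^2$.

\begin{Cr}[Moments]
For the measure constructed above and for real $q$ with $|q|<r$, as $\tau\to0$,
\[
\EE{M^\sharp[0,\tau]^q}=\tau^q\Big(\frac{Te^{3/2}}\tau\Big)^{2\lambda^2q(q-1)}
\Big(1+O\big(\tau^{2\lambda^2(r-|q|)^2}\ln(1/\tau)\big)\Big).
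\]
\end{Cr}
\begin{IEEEproof}
Take $T=T_0$, and integrate $e^{qy}$ against the density \eqref{density} and against $\varphi_{u+V}$. On $\{|a_u(y)|\le r\}$ we have $e^{qy}\le e^{u(|q|r-q/2)}$, and we use \eqref{final}. On the complement we use Markov's inequality with the moments of order $\pm r$, which are controlled by Theorem \ref{th:up}(iii). The two integrals differ by $O(e^{u(|q|r-q/2)}\cE(u))$. Dividing by $g_{u+V}(q)$ gives a relative error $O(ue^{-u(r-|q|)^2/2})$.
\end{IEEEproof}

\section{Conclusions and prospects}
\label{sec:ccl}

On the line, and for $0<\lambda^2<1/2$, the log-normal law of a single increment is compatible with stationarity and additivity up to an error whose optimal exponent is $1/(2\lambda^2)$. At the level of exponents, the failure of the high moments is thus the only obstruction. The much larger error of the MRM comes from its exact scale invariance (Proposition \ref{pp:ssi}). For the joint law of adjacent increments used in \cite{BKM}, no choice of stationary measure gives a power rate (Theorem \ref{th:pair}).

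Several questions remain. Our measure depends on $\kappa$. We do not know whether a single measure achieves all $\kappa<q_*$, or what happens at $\kappa=q_*$. We have not estimated the constant in \eqref{up}, so Theorem \ref{th:up} gives no information on the limit $\lambda^2\to0$ at a fixed scale. Finally, Proposition \ref{pp:lin} relies on the fact that an interval has two endpoints. Kolmogorov's original formulation concerns balls in dimension three, and would need another idea.

\appendices

\section{Zeros of the response functions}
\label{app:zero}

We first check that $\cG_J$ does not determine the barycenter. Isolating finitely many Gaussian coordinates is a standard way of proving that a functional of a chaos has a density (compare \cite{RV10}).

\begin{Lm}\label{lm:var}
Almost surely, $\sigma_J^2>0$.
\end{Lm}
\begin{IEEEproof}
For $h\in C_c^\infty(0,1)$,
\[
h(s)=\int_0^sdx\int_s^1dx'\,\big(h'(x)-h'(x')\big).
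\]
So $h$ is the shift of the field obtained by adding to the inner noise the density $(x'-x)^2(h'(x)-h'(x'))$ with respect to the measure \eqref{trace}. This density is square integrable. Hence $h$ belongs to the Cameron--Martin space of the field generated by the inner noise.

Take non-zero smooth functions $h_1,h_2\ge0$ with compact supports in $(0,\frac12)$ and $(\frac12,1)$ respectively. The inner field is the sum of $\xi_1h_1+\xi_2h_2$ and of an independent remainder, where $(\xi_1,\xi_2)$ is a non-degenerate Gaussian vector. By Proposition \ref{pp:known},
\[
\hat M_J=e^{\xi_1h_1+\xi_2h_2}\,\tilde M,
\]
where $\tilde M$ has full support and is a function of $\cC_J$ and of the remainder. For fixed $\tilde M$, the smooth map $(\xi_1,\xi_2)\mapsto(Z_J,Z_J\beta_J)$ has Jacobian
\[
\iint(s'-s)\,h_1(s)h_2(s')\,\hat M_J(ds)\hat M_J(ds')>0 .
\]
So $(Z_J,\beta_J)$ has a density conditionally on $\cC_J$. It follows that $\beta_J$ almost surely has a density conditionally on $(\cC_J,Z_J)$. By Section \ref{ssec:dec}, this is also its conditional law given $\cG_J$.
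\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lm:zero}]
Write
\[
m_-=\hat M_J[0,\tfrac1b],\qquad m_0=\hat M_J[\tfrac1b,1-\tfrac1b],\qquad m_+=\hat M_J[1-\tfrac1b,1].
\]

\emph{Choice of the parameters.} The law of $\sigma_J^2$ depends neither on $J$ nor on $b$. By Lemma \ref{lm:var}, we can choose $\delta>0$ with $\PP{\sigma_J^2\ge2\delta}\ge3/4$. Next choose $\varepsilon>0$ and $b_0\ge4$ such that
\begin{equation}\label{flat}
\big|\Delta^{-1-j-\zeta(q)}x^{q-2}-1\big|\le\delta^2/2
\end{equation}
for all $q\in{\mathbb D}$, $j\in\{0,1\}$, $\Delta\in[1-2/b_0,1]$ and $x\in[e^{-\varepsilon},e^\varepsilon]$. Since $\hat M_J$ has no atom, we can choose $b\ge\max(b_0,1/\delta)$ with $\PP{Z_J\le e^\varepsilon m_0}\ge3/4$.

With probability at least $1/4$, we then have $\sigma_{J^-}^2\ge2\delta$, $\sigma_{J^+}^2\ge2\delta$ and $Z_J\le e^\varepsilon m_0$ simultaneously. For some $m_*\in e^{\varepsilon{\mathbb Z}}$, this event meets $\{m_*e^{-\varepsilon}\le m_0\le m_*\}$ with positive probability. For this choice, $\PP{E_J}>0$.

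\emph{The factor $q(q-1)$.} Put $Y=\hat M_J[s,\frac1b]$ and $Y'=\hat M_J[1-\frac1b,s']$, so that $\hat M_J[s,s']=m_0+Y+Y'$. We have
\[
(m_0+Y+Y')^q-(m_0+Y)^q-(m_0+Y')^q+m_0^q=q(q-1)\int_0^Y\!\!\int_0^{Y'}(m_0+y+y')^{q-2}dy'\,dy .
\]
Each of the last three terms on the left is measurable with respect to $\cG_{J^+}$ or to $\cG_{J^-}$, and is bounded on $E_J$. By Lemma \ref{lm:free} with $\Sigma=\{J\}$, its product with $\Xi_J$ has zero mean. Therefore
\[
\frac{R_j(q)}{q(q-1)\,m_*^{q-2}}=
{\mathbb E}\bigg[\Xi_J\int_0^{1/b}\!\!ds\int_{1-1/b}^1\!\!ds'\int_0^Y\!\!dy\int_0^{Y'}\!\!dy'\
(s'-s)^{-1-j-\zeta(q)}\Big(\frac{m_0+y+y'}{m_*}\Big)^{q-2}\bigg],
\]
which is an entire function.

\emph{Absence of zeros.} Let $q\in{\mathbb D}$. By \eqref{flat}, on $E_J$ the integrand is within $\delta^2/2$ of $1$. Moreover
\[
\int_0^{1/b}Y\,ds=\frac{m_-\beta_{J^-}}b,\qquad\int_{1-1/b}^1Y'\,ds'=\frac{m_+(1-\beta_{J^+})}b .
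\]
With $\omega=\EE{{\bf 1}_{E_J}m_-m_+}\in(0,\infty)$, we thus get
\begin{equation}\label{main}
\bigg|\frac{b^2R_j(q)}{q(q-1)\,m_*^{q-2}}-\EE{{\bf 1}_{E_J}m_-m_+\ f_{J^-}\beta_{J^-}\ f_{J^+}(1-\beta_{J^+})}\bigg|\le\frac{\delta^2\omega}2 .
\end{equation}
Put $c_\pm=\EE{f_{J^\pm}\beta_{J^\pm}\,|\,\cG_{J^\pm}}$. This is the conditional covariance of $\bar\beta_{J^\pm}$ and $\beta_{J^\pm}$. So on $E_J$,
\[
c_\pm\ge\sigma^2_{J^\pm}-1/b\ge\delta .
\]
In the expectation in \eqref{main}, all the factors except $f_{J^-}\beta_{J^-}$ are $\cG_{J^-}$-measurable. We may therefore replace this factor by $c_-$. Now $c_-$ is a function of $(\cC_{J^-},Z_{J^-})$, so it is $\cG_{J^+}$-measurable. Conditioning on $\cG_{J^+}$ then replaces $f_{J^+}(1-\beta_{J^+})$ by $-c_+$. The expectation is thus equal to
\[
-\EE{{\bf 1}_{E_J}m_-m_+c_-c_+}\le-\delta^2\omega .
\]
By \eqref{main}, $R_j(q)/(q(q-1))\ne0$.
\end{IEEEproof}

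\section{Estimates for the truncated Laplace inversion}
\label{app:inv}

\begin{IEEEproof}[Proof of Lemma \ref{lm:inv}]
By \eqref{saddle}, at the point $q=a+i\xi$ we have $e^{-qy}g_v(q)=e^{-v(a^2+\xi^2)/2}$.

(i) On the chord, $|F(a+i\xi)|\le|F(a)|+|\xi|\sup_{\mathbb D}|F'|$. Integrate this bound against $e^{-v(a^2+\xi^2)/2}d\xi/(2\pi)$ over $\RR$.

(ii) Suppose first that $|a|\le r$. By Laplace inversion, $\varphi_v*\nu(y)$ is the same integral as $\cI_vF(y)$, taken over the whole line ${\rm Re}\,q=a$. On this line, $|F|\le\int e^{r|w|}|\nu|(dw)$. The omitted part is $|\xi|>\xi_0=\sqrt{r^2-a^2}$, and there
\[
a^2+\xi^2\ge r^2+(|\xi|-\xi_0)^2 .
\]
The difference is therefore $O(e^{-vr^2/2})$, uniformly in $y$. These values of $y$ form an interval of length $2rv$, so they contribute $O(\cE(v))$.

If $|a|>r$, then $\cI_vF(y)=0$. For $q=\pm r$, Markov's inequality and \eqref{saddle} give
\[
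\int_{\{\pm a_v(y)>r\}}\varphi_v*|\nu|(y)\,dy\le e^{-qv(q-1/2)}g_v(q)\int e^{qw}|\nu|(dw)=O(e^{-vr^2/2}).
\]

(iii) Both terms are integrals of the same analytic function
\[
\frac1{2\pi i}\,e^{-qy}g_v(q)\,e^{qw}g_{-z}(q)F(q).
\]
The first is taken over $\Gamma(a')$, with $a'=a_{v-z}(y-w)$, and the second over $\Gamma(a)$. Both vanish outside an interval $|y|\le Cv$, and on this interval $a'-a=O(1/v)$. By Cauchy's theorem, their difference is an integral over the arcs of the circle $|q|=r$ on which $x={\rm Re}\,q$ lies between $a$ and $a'$. On these arcs,
\[
{\rm Re}\Big(\frac{q^2}2-aq\Big)=-\frac{r^2}2+x(x-a)=-\frac{r^2}2+O(1/v).
\]
By \eqref{saddle}, the difference is $O(e^{-vr^2/2})$, uniformly in $y$. Integrating over $|y|\le Cv$ gives $O(\cE(v))$.
\end{IEEEproof}

\end{document}
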